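\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde D}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\LOO}{\mathrm{LOO}}

\title{Noise replaces stability in leave-one-out cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that leave-one-out cross-validation concentrates exponentially for every estimator, provided that the data satisfy a logarithmic Sobolev inequality and the training points receive fresh Gaussian noise in each fold. If the log-Sobolev constant is $\sigma^2$, noise of variance $\tau^2$ gives the Chernoff bounds of an independent validation set of size $n\tau^2/(\sigma^2+\tau^2)$. No stability or continuity is assumed, and the dimension does not enter. The constant is optimal, and the bound is equivalent to the log-Sobolev inequality. For smooth densities on $\R^d$ with $d=o(n)$, the noise can be so small that no test detects it. The procedure then estimates the risk of the unperturbed estimator, up to the fluctuation of that risk and an error of order $(d/n)^{1/4}$. For independent data, no other way of perturbing the training sets improves this rate. We also determine the optimal constant for every noise channel, and treat Gaussian fields without mixing assumptions.
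\end{abstract}

\noindent\textbf{Keywords:} Leave-one-out cross-validation, concentration inequalities, logarithmic Sobolev inequality, strong data processing, noise injection.

\tableofcontents

\section{Introduction}

An independent validation set measures the risk of a fitted model with a guarantee that does not depend on how the model was obtained. The price is that the validation points cannot be used for fitting. Leave-one-out (LOO) cross-validation~\cite{Stone} reduces this price to one observation, but the guarantee is lost. Each point now influences the models on which all the other points are tested, and the $n$ validation losses may carry no more information than a single one. For instance, suppose that the data are standard Gaussian and that the estimator predicts the sign of a new point by the product of the training signs. Its risk is exactly $1/2$, while its LOO error rate is either $0$ or $1$.

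Since~\cite{RW,DW}, such examples have been excluded by assuming that the estimator is stable, and some form of stability is necessary~\cite{KR}. Mean-square stability gives variance bounds and limit theorems~\cite{KKV,Bayle}, also in high dimensions~\cite{ZRM}. Exponential bounds are available under uniform stability~\cite{BE}, with optimal moments~\cite{NN}, and under stability in all $L^q$ norms~\cite{AMS}. For an unrestricted estimator, cross-validation is at least as accurate as one of its folds~\cite{BKL} and can fail to be substantially better~\cite{NUW,Pintelas}. For LOO, one fold is one point.

Avelin and Viitasaari~\cite{AV} brought the geometry of the data into this question. They assume a logarithmic Sobolev inequality for the observations, and prove concentration when the gradient of the fitted loss in the training data tends to zero. Related arguments handle gradient descent in high dimensions~\cite{PWT}. The gradient condition has to be checked for each estimator, and it excludes discontinuous losses and selection steps. Even linear and kernel regression have to be modified in~\cite{AV}, or restricted to a good set of data. This leads to the following question. Is there one modification that makes LOO reliable for all estimators, and can it be small enough to leave their statistical behaviour unchanged?

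We show that adding Gaussian noise to the training points, afresh in each fold, is such a modification. The held-out point is left as it is. For losses in $[0,1]$ and every measurable estimator, the LOO estimate $\hat L_\tau$ and the risk $L_\tau$ of the perturbed estimator satisfy
\[
 \P\bigl(|L_\tau-\hat L_\tau|>\eps\bigr)\le 2e^{-2k\eps^2},
 \qquad k=\frac{n\tau^2}{\sigma^2+\tau^2}.
\]
The other Chernoff bounds for a validation set of size $k$ hold as well, and this property characterizes the log-Sobolev constant $\sigma^2$. Thus LOO becomes reliable once $\tau\gg n^{-1/2}$. On the other hand, for smooth densities on $\R^d$, noise with $\tau\ll(nd)^{-1/4}$ changes the law of the whole dataset by $o(1)$ in total variation. When $d=o(n)$ there is room between the two scales. In this range, LOO with noise is consistent for the risk of the \emph{original} estimator whenever that risk concentrates, however erratic the predictions are.

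Randomization has been used for related purposes. Bagging makes every bounded algorithm stable in mean square~\cite{SBW}, and \cite{BS} extends this to general ensembles, including additive noise. Exponential bounds for subagging follow from those for a validation set~\cite{Cornec}. In that case a block of observations is withheld from each fit, whereas here each fit sees every point but one. The little bootstrap~\cite{Breiman} and the coupled bootstrap~\cite{OLT} estimate the risk of an arbitrary estimator by adding noise to the responses. They rely on Gaussian errors and need the error variance, and our estimate needs neither. One could also hold out many points and fill their places with synthetic ones, as in sample amplification~\cite{AGSV}. This calls for a good generator of new data, while adding noise requires no estimate of the distribution. Finally, distribution-free evaluation of arbitrary algorithms is impossible in several senses~\cite{LB,GNSW}. Our assumptions are therefore placed on the data.

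The log-Sobolev inequality of Gross~\cite{Gross} usually yields concentration through the Herbst argument~\cite{Ledoux}, which needs a Lipschitz function. We use it instead through the contraction of entropy under noise, a notion going back to~\cite{AG}; see also~\cite{Raginsky}. The relation between the two is known~\cite{CCSW,KO}. Our main step bounds the total information that the noisy deleted datasets carry about their held-out points. Its proof is short, and is in the spirit of single-letter arguments in information theory and of the area theorems for extrinsic information in coding~\cite{MMRU}.

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} defines the procedure and recalls the contraction of entropy. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} applies them to regression, noise augmentation, classification and model selection. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} describes the limitations.

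\section{Setup and preliminaries for cross-validation with noise}\label{sec:setup}

Let $n\ge2$, and let $D=(Z_1,\dots,Z_n)$ consist of independent observations with laws $\mu_1,\dots,\mu_n$ on a standard Borel space. The i.i.d.\ case is the main one, but unequal laws let us include fixed designs. We write $D_{(-i)}$ for $D$ without $Z_i$.

\begin{definition}
An \emph{estimator} is described by its fitted losses. These are measurable functions $f_i(w,z)$, giving the loss at $z$ of the model trained in fold $i$ on the list $w$ of $n-1$ points. The \emph{risk} of this model is $R_i(w)=\int f_i(w,z)\,\mu_i(dz)$. We put
\[
 \hat L_{\LOO}=\frac1n\sum_{i=1}^n f_i(D_{(-i)},Z_i),\qquad
 L_{\LOO}=L_{\LOO}(D)=\frac1n\sum_{i=1}^n R_i(D_{(-i)}).
\]
\end{definition}

Typically $f_i(w,(x,y))=L(T_w(x),y)$ for a statistic $T$ and a loss $L$. If $T$ is randomized, we average the loss over its seed. All risks and expected losses are assumed finite.

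\begin{definition}
A \emph{channel} is a Markov kernel $K$. The \emph{noisy dataset} $\tD=(\tZ_1,\dots,\tZ_n)$ is obtained by drawing $\tZ_i\sim K(Z_i,\cdot)$, independently given $D$. The LOO estimate and the risk of the estimator trained on noisy data are
\[
 \hat L_K=\frac1n\sum_{i=1}^n\E[f_i(\tD_{(-i)},Z_i)\mid D],\qquad
 L_K=\frac1n\sum_{i=1}^n\E[R_i(\tD_{(-i)})\mid D].
\]
If $\tD^1,\dots,\tD^n$ are conditionally independent copies of $\tD$, the \emph{single-draw estimate} is
\[
 \hat L_K^\circ=\frac1n\sum_{i=1}^n f_i(\tD^i_{(-i)},Z_i).
\]
For the Gaussian channel $K_\tau(z,\cdot)=N(z,\tau^2I_d)$ we write $\hat L_\tau$, $L_\tau$ and $\hat L_\tau^\circ$.
\end{definition}

The single-draw estimate takes $n$ fits, as ordinary LOO does. The noise must be redrawn for each fold.

\subsection{Logarithmic Sobolev inequalities and contraction of entropy}

For a positive random variable $U$, let $\Ent(U)=\E[U\log U]-\E[U]\log\E[U]$.

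\begin{definition}
Let $Z\sim\mu$ take values in $\R^d$. The \emph{log-Sobolev constant} $\sigma^2(\mu)$ is the least $s^2$ such that
\begin{equation}\label{eq:lsi}
 \Ent(u(Z))\le\frac{s^2}2\,\E\left[\frac{\|\nabla u(Z)\|^2}{u(Z)}\right]
\end{equation}
for all smooth $u>0$ with $\log u$ and $\nabla u$ bounded.
\end{definition}

This is the constant used in~\cite{AV}. It is at most $s^2$ for a Gaussian law with covariance at most $s^2I_d$. By the Herbst argument, a $c$-Lipschitz function of $Z$ is sub-Gaussian with variance proxy $\sigma^2(\mu)c^2$.

\begin{definition}
Let $Z\sim\mu$ and $\tZ\sim K(Z,\cdot)$. The \emph{contraction coefficient} $\eta(\mu,K)$ is the least $\eta\in[0,1]$ such that
\[
 \Ent\bigl(\E[u(Z)\mid\tZ]\bigr)\le\eta\,\Ent(u(Z))
\]
for all measurable $u>0$ with $\log u$ bounded.
\end{definition}

Let $\Phi(x,y)=x\log(x/y)-x+y\ge0$. Minimizing conditionally on $\tZ$ gives
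\begin{equation}\label{eq:var}
 \Ent(u(Z))-\Ent\bigl(\E[u(Z)\mid\tZ]\bigr)
 =\inf_a\E\bigl[\Phi(u(Z),a(\tZ))\bigr],
\end{equation}
where $a$ ranges over positive measurable functions. The infimum over constant $a$ is $\Ent(u(Z))$. The next fact is known, see~\cite{CCSW,KO}, and we recall its proof in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:sdpi}
We have $\sigma^2(\mu)\le s^2$ if and only if $\eta(\mu,K_\tau)\le s^2/(s^2+\tau^2)$ for all $\tau>0$.
\end{lemma}

\subsection{Relation to algorithmic stability}

For a loss in $[0,1]$, averaging over Gaussian noise makes the fitted loss Lipschitz in the training data, with constant $1/(\sqrt{2\pi}\,\tau)$. This constant plays the role of $\delta_1$ in~\cite{AV}, where it must tend to zero. Here it may be almost as large as $\sqrt n$. The Poincar\'e inequality and the variance bounds of~\cite{KKV,Bayle} would give a mean squared error of order $1/k$ and polynomial tails. The results below are exponential and have exact constants, and their proofs do not pass through a stability estimate.

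\section{Main results}\label{sec:main}

We begin with Gaussian noise, and then give the inequality for a general channel together with its converse. Next we show that the noise can be made undetectable, which yields bounds for the original estimator. The last subsection concerns dependent data.

\subsection{The Gaussian case}

\begin{assumption}\label{ass:lsi}
The observations are independent, take values in $\R^d$, and satisfy $\sigma^2(\mu_i)\le\sigma^2$ for all $i$.
\end{assumption}

\begin{theorem}\label{thm:gauss}
Suppose that Assumption~\ref{ass:lsi} holds. Let $\tau,\eps>0$ and $k=n\tau^2/(\sigma^2+\tau^2)$. The following hold for every estimator.
\begin{enumerate}
\item[(i)] If the losses lie in $[0,1]$, then
\[
 \P(L_\tau-\hat L_\tau>\eps)\le e^{-2k\eps^2},\qquad
 \P(L_\tau-\hat L^\circ_\tau>\eps)\le e^{-k\eps^2}.
\]
\item[(ii)] If $z\mapsto f_i(w,z)$ is $c$-Lipschitz for all $i$ and $w$, then
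\[
 \P(L_\tau-\hat L_\tau>\eps)\le\exp\left(-\frac{k\eps^2}{2\sigma^2c^2}\right).
\]
\end{enumerate}
The same bounds hold for deviations of the opposite sign.
\end{theorem}

The condition in (ii) concerns the test point only. The dependence on the training set is arbitrary. The exponent is attained by an ordinary empirical risk minimizer.

\begin{proposition}\label{prop:erm}
Fix $\tau,\eps>0$. Let $\mu_i=N(0,I_d)$ with $d=\lceil e^{n\eps^2/(2+2\tau^2)}\rceil$. Let $f_i(w,z)=z_{j(w)}$, where $j(w)$ is the coordinate with the smallest sample mean in $w$. Then, with $\sigma=1$,
\[
 \lim_{n\to\infty}\frac1k\log\P(L_\tau-\hat L_\tau>\eps)=-\frac{\eps^2}2.
\]
\end{proposition}

\subsection{The general case}

Chernoff bounds for a validation set $Z_1',\dots,Z_k'$ rest on one fact: if $\E[e^{\psi(Z)}]\le1$, then $\E[\exp\sum_j\psi(Z_j')]\le1$. Our main theorem says that this fact survives when each $\psi$ depends, in any way, on noisy versions of all the other points.

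\begin{theorem}\label{thm:main}
Let $K$ be a channel and suppose that $\kappa=1-\max_i\eta(\mu_i,K)>0$. Let $\psi_1,\dots,\psi_n$ be measurable functions with
\begin{equation}\label{eq:norm}
 \int e^{\psi_i(w,z)}\mu_i(dz)\le1\qquad\text{for all $i$ and $w$}.
\end{equation}
Then
\begin{equation}\label{eq:main}
 \E\left[\exp\left(\kappa\sum_{i=1}^n\E[\psi_i(\tD_{(-i)},Z_i)\mid D]\right)\right]\le1.
\end{equation}
Conversely, let $\mu_i=\mu$ for all $i$, where $\mu$ is not a point mass. Suppose that \eqref{eq:main} holds with some $\kappa>0$ for every $n$ and all bounded $\psi_1=\dots=\psi_n$ that are symmetric in $w$ and satisfy \eqref{eq:norm}. Then $\kappa\le1-\eta(\mu,K)$.
\end{theorem}

Thus $k=n(1-\eta(\mu,K))$ is the effective size of the validation set, and the factor $1-\eta(\mu,K)$ is optimal for each distribution and each channel. Combining the theorem with Lemma~\ref{lem:sdpi} gives a statistical description of the log-Sobolev constant.

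\begin{corollary}\label{cor:lsi}
Let $\mu$ be a law on $\R^d$. Then $\sigma^2(\mu)\le s^2$ if and only if, for i.i.d.\ data with law $\mu$ and for all $n$ and $\tau$, condition \eqref{eq:norm} implies \eqref{eq:main} with $K=K_\tau$ and $\kappa=\tau^2/(s^2+\tau^2)$.
\end{corollary}

\begin{remark}
A channel that erases each point with probability $\kappa$ has $\eta=1-\kappa$. In this case $k$ is the expected number of withheld points, as in the bounds for subagging. For Gaussian noise, $k$ is the number of points' worth of entropy that the noise is certain to destroy.
\end{remark}

\subsection{Undetectable noise and the original estimator}

So far the target has been the risk of the perturbed estimator. We now turn to $L_{\LOO}$, in which no noise appears. Without assumptions on the distribution, no method can estimate it, even when it is essentially constant. The following example is in the spirit of~\cite{GNSW}.

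\begin{example}\label{ex:rs}
Let $\mathbb F$ be a finite field of even size much larger than $n^2$, and let $H$ contain half of its elements. For points in $\mathbb F^2$, set $f_i(w,z)=1$ if the $n$ points $(w,z)$ have distinct abscissae and the coefficient of $x^{n-1}$ in their interpolating polynomial is not in $H$. Otherwise set $f_i(w,z)=0$.

If $\mu$ is uniform on the graph of a polynomial of degree less than $n$ with this coefficient in $H$, the risk is $0$. If $\mu$ is uniform on $\mathbb F^2$, the risk is close to $1/2$ with high probability. Given distinct abscissae, a sample of the second kind conditioned on an event of probability $1/2$ has the law of a sample of the first kind with a uniformly random polynomial. Any test between the two cases therefore errs with probability at least $1/3-o(1)$ in one of them.
\end{example}

\begin{assumption}\label{ass:smooth}
Each $\mu_i$ has a density $e^{-V_i}$, where $V_i\in C^2(\R^d)$ and $\|\nabla^2V_i\|_{\mathrm{op}}\le\Lambda$ everywhere.
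\end{assumption}

The functions $V_i$ need not be convex. We write $\sd$ for the standard deviation.

\begin{theorem}\label{thm:orig}
Suppose that Assumptions~\ref{ass:lsi} and~\ref{ass:smooth} hold and that $0<\Lambda\tau^2\le1/2$. Put $k=n\tau^2/(\sigma^2+\tau^2)$ and $J=\frac34nd\Lambda^2\tau^4$.
\begin{enumerate}
\item[(i)] The total variation distance between the laws of $\tD$ and $D$ is at most $\frac12\sqrt{e^{2J}-1}$.
\item[(ii)] For every estimator with losses in $[0,1]$, every $r\in[0,1]$ and every $\eps>0$,
\[
 \P\bigl(|\hat L^\circ_\tau-r|>3\eps\bigr)
 \le2e^{-k\eps^2}+\frac{e^J}\eps\,\P\bigl(|L_{\LOO}-r|>\eps\bigr)^{1/2}.
\]
\item[(iii)] If $\tau^2=1/(2\Lambda\sqrt{nd})$, then for every estimator with losses in $[0,1]$,
\begin{equation}\label{eq:rate}
 \E|\hat L^\circ_\tau-L_{\LOO}|
 \le3\sd(L_{\LOO})+\sigma\sqrt\Lambda\left(\frac dn\right)^{1/4}+\frac1{\sqrt{2n}}.
\end{equation}
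\end{enumerate}
\end{theorem}

For a fixed distribution, $\tau=n^{-1/3}$ gives $k\to\infty$ and $J\to0$. Consistency therefore requires no knowledge of $\sigma$ or $\Lambda$.

\begin{remark}
For i.i.d.\ data and a common statistic $T$, the mean of $L_{\LOO}$ is the expected risk at sample size $n-1$, and its standard deviation is at most that of the risk of a single fit. The target in~\cite{AV} is the risk of the fit on all $n$ points. Passing to it adds the delete-one bias $\delta_3(n)$ of that paper, and the standard deviation of the full-data risk, to \eqref{eq:rate}.

Suppose now that $D\mapsto L_{\LOO}(D)$ is $A/\sqrt n$-Lipschitz. This is a gradient condition on the risk alone, and it holds for the parity rule of the introduction. Apply the Herbst argument in (ii), with $r=\E[L_{\LOO}]$ and $\tau^2$ a small multiple of $\eps/\sqrt d$. For $\eps\le1$ we obtain the bound $C\eps^{-1}\exp(-cn\eps^3/\sqrt d)$, where $c,C$ depend only on $A,\sigma,\Lambda$. Hence exponential concentration at a fixed deviation needs no gradient bound on the fitted loss.
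\end{remark}

One might try to improve \eqref{eq:rate} with better noise, for instance by denoising or by inserting synthetic points. A \emph{perturbation scheme} is any family of Markov kernels $K_1,\dots,K_n$ from $(\R^d)^{n-1}$ to itself. Fold $i$ is trained on $W^i\sim K_i(D_{(-i)},\cdot)$, so the perturbation may depend on the entire training set. The resulting estimate is $\hat L=\frac1n\sum_i\E[f_i(W^i,Z_i)\mid D]$.

\begin{theorem}\label{thm:lower}
For every $A\ge1$ there is $c>0$ with the following property. For all $n\ge2$, $d\ge1$ and every perturbation scheme, there are laws $\mu_i=N(\theta_i,I_d)$ and an estimator with losses in $[0,1]$ such that
\[
 \E|\hat L-L_{\LOO}|\ge A\sd(L_{\LOO})+c\min\bigl\{1,(d/n)^{1/4}\bigr\}.
\]
Moreover, for i.i.d.\ $N(0,1)$ data and every $\tau>0$, there is an estimator with losses in $[0,1]$ and risk identically $1/2$ for which
\[
 \E|\hat L_\tau-\tfrac12|\ge\tfrac1{64}\min\bigl\{1,(\tau\sqrt n)^{-1}\bigr\}.
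\]
\end{theorem}

By Jensen's inequality, both bounds also hold for single-draw estimates. The laws in the theorem have $\sigma=\Lambda=1$. Thus the rate in \eqref{eq:rate}, the condition $d=o(n)$ and the threshold $\tau\gg n^{-1/2}$ are all sharp in this setting.

\subsection{Extension beyond independence: Gaussian fields}

For dependent data, the natural target of LOO is the expected loss at a site given what the model has seen. Let $\mu_i^w$ be the law of $Z_i$ given $\tD_{(-i)}=w$, and define $L_\tau$ using $R_i(w)=\int f_i(w,z)\,\mu_i^w(dz)$.

\begin{theorem}\label{thm:field}
Let $D$ be a nondegenerate Gaussian vector in $(\R^d)^n$ such that
\[
 \Cov(Z_i)\preceq\sigma^2I_d,\qquad \Cov(Z_i\mid D_{(-i)})\succeq s^2I_d
 \qquad\text{for all }i,
\]
where $s>0$. Then the conclusions of Theorem~\ref{thm:gauss} hold with
\[
 k=n\,\frac{\tau^2}{\sigma^2+\tau^2}\,\frac{s^2}{s^2+\tau^2}.
\]
\end{theorem}

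Neither stationarity nor decay of correlations is assumed. The second condition holds for any Gaussian field observed with independent $N(0,s^2I_d)$ measurement errors.

\section{Examples}\label{sec:examples}

\subsection{Linear prediction with quadratic loss}

Let $Z_i=(X_i,Y_i)$ be i.i.d.\ and centered, and suppose that Assumption~\ref{ass:lsi} holds. Consider any procedure that returns a vector $\beta(w)$ of norm at most $B$, such as norm-constrained best subset selection, and use the quadratic loss. For fixed $w$, the residual $U=Y-\langle\beta(w),X\rangle$ has log-Sobolev constant and second moment at most $v=\sigma^2(1+B^2)$. The gradient-growth lemma of~\cite{AV}, applied to $u\mapsto u^2$, states that
\[
 \log\E\bigl[e^{\lambda(U^2-\E[U^2])}\bigr]\le16v^2\lambda^2,\qquad|\lambda|\le\frac1{8v}.
\]
Take $\psi_i=\lambda(f_i-R_i)-16v^2\lambda^2$ in Theorem~\ref{thm:main} and optimize over $\lambda$. With $k$ as in Theorem~\ref{thm:gauss}, and for any number of covariates,
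\[
 \P\bigl(|L_\tau-\hat L_\tau|>\eps\bigr)
 \le2\exp\left(-k\min\left\{\frac{\eps^2}{64v^2},\frac\eps{16v}\right\}\right).
\]

\subsection{Training with noise augmentation}

Suppose that a training procedure sees each observation only through $m$ copies with independent $N(0,\tau^2I_d)$ errors, for example one per epoch. The copies can be simulated from their mean, so this is a randomized estimator applied after the channel $K_{\tau/\sqrt m}$. Under Assumption~\ref{ass:lsi}, Theorem~\ref{thm:gauss} applies with $k=n\tau^2/(m\sigma^2+\tau^2)$. Here nothing has to be modified. For bounded losses, ordinary LOO with independent seeds has accuracy $O(k^{-1/2})$, whatever the model and the optimizer are.

\subsection{Regression with an arbitrary design}

Fix covariates $x_1,\dots,x_n$ in any space, and let $Y_i=m(x_i)+e_i$. The function $m$ is arbitrary, and the errors are independent with laws satisfying Assumptions~\ref{ass:lsi} and~\ref{ass:smooth}. Take $Z_i=Y_i$, so that only the responses are perturbed and $d=1$. Then $L_{\LOO}$ is the average risk of the deleted fits for a new response at the deleted design point. For losses in $[0,1]$, \eqref{eq:rate} bounds the error by $3\sd(L_{\LOO})+O(n^{-1/4})$, independently of the dimension of the covariates.

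\subsection{Classification}

Let the data be i.i.d., with covariate law $\mu_X$ satisfying $\sigma^2(\mu_X)\le\sigma^2$. Suppose that there are $M$ labels and that $\P(Y=y\mid X)\ge p_0>0$ for each of them. Let $K$ add Gaussian noise to $X$, and replace $Y$ by a uniform label with probability $\kappa_0=\tau^2/(\sigma^2+\tau^2)$.

Let $\mu_0$ be the product of $\mu_X$ and the uniform law. Both factors have contraction coefficient at most $1-\kappa_0$, by Lemma~\ref{lem:sdpi} and by convexity of the entropy. The coefficient of a product is the maximum of the coefficients~\cite{AG,Raginsky}, so $\eta(\mu_0,K)\le1-\kappa_0$. Next, $Mp_0\le d\mu/d\mu_0\le M$. Both \eqref{eq:var} and $\Ent(u(Z))$ are infima of integrals of nonnegative functions. Comparing them under $\mu$ and $\mu_0$, as in the Holley--Stroock argument, gives $1-\eta(\mu,K)\ge p_0\kappa_0$. By Theorem~\ref{thm:main} and Hoeffding's lemma, the zero-one loss of every classifier satisfies
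\[
 \P\bigl(|L_K-\hat L_K|>\eps\bigr)\le2e^{-2np_0\kappa_0\eps^2}.
\]

\subsection{Model selection}

The conclusion of~\cite{AV} anticipates better concentration for differences of LOO estimates. For a general channel this follows from Theorem~\ref{thm:main}. Let the data be i.i.d., and consider $M$ estimators and a fixed reference loss $f^*(z)$. Suppose that each excess loss $e=f_i(w,\cdot)-f^*$ satisfies $|e|\le1$ and the Bernstein condition $\int e^2d\mu\le B\int e\,d\mu$, with $B\ge1$. Let $\mathcal E_j$ and $\hat{\mathcal E}_j$ be $L_K$ and $\hat L_K$ for the excess loss of estimator $j$, and put $k=n\kappa$. For $0<\gamma<1$ and $\lambda=\gamma/B$, the functions
\[
 \psi_i=\pm\lambda\Bigl(e-\int e\,d\mu\Bigr)-\lambda^2B\int e\,d\mu
\]
satisfy \eqref{eq:norm}. By a union bound, with probability at least $1-\alpha$ we have $|\hat{\mathcal E}_j-\mathcal E_j|\le\gamma\mathcal E_j+B\log(2M/\alpha)/(\gamma k)$ for all $j$. On this event, the minimizer $\hat\jmath$ of $\hat L_K$ satisfies
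\[
 (1-\gamma)\mathcal E_{\hat\jmath}\le(1+\gamma)\min_j\mathcal E_j+\frac{2B\log(2M/\alpha)}{\gamma k}.
\]
This is an oracle inequality with a fast remainder for arbitrary candidate procedures.

\section{Proofs}\label{sec:proofs}

We first prove three statements about entropy. Lemma~\ref{lem:key} is the main step towards Theorem~\ref{thm:main}, and Lemma~\ref{lem:chi} measures how visible the noise is. We repeatedly use the following form of Jensen's inequality: if $q>0$ and $\E[q]=1$, then
\begin{equation}\label{eq:gibbs}
 \E[q\log U]\le\log\E[qU]\qquad\text{for }U>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sdpi}]
Suppose that $\sigma^2(\mu)\le s^2$. The law $\mu_t=\mu*N(0,tI_d)$ has log-Sobolev constant at most $s^2+t$, by tensorization. Let $u_t$ be the density of $(u\mu)*N(0,tI_d)$ with respect to $\mu_t$, and let $h(t)$ be its entropy under $\mu_t$. De Bruijn's identity for the simultaneous heat flow~\cite{CCSW,KO} and \eqref{eq:lsi} give, for $t>0$,
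\[
 h'(t)=-\frac12\int\frac{\|\nabla u_t\|^2}{u_t}\,d\mu_t\le-\frac{h(t)}{s^2+t}.
\]
Hence $(s^2+t)h(t)$ is nonincreasing. Since $h(t)\le\Ent(u(Z))$ for all $t>0$, we obtain $(s^2+\tau^2)h(\tau^2)\le s^2\Ent(u(Z))$.

For the converse, let $u$ be as in \eqref{eq:lsi} and choose $a=u$ in \eqref{eq:var}. With $\xi\sim N(0,I_d)$ independent of $Z$,
\[
 \frac{\tau^2}{s^2+\tau^2}\Ent(u(Z))\le\E\bigl[\Phi(u(Z),u(Z+\tau\xi))\bigr].
\]
The integrand is at most $C_u\tau^2\|\xi\|^2$. After division by $\tau^2$ it tends to $\langle\nabla u(Z),\xi\rangle^2/(2u(Z))$ as $\tau\to0$. Dominated convergence gives \eqref{eq:lsi}.
\end{proof}

\begin{lemma}\label{lem:key}
Let $q>0$ be a function of $D$ with $\log q$ bounded and $\E[q]=1$. Put
\[
 q_i=\E[q\mid\tD_{(-i)},Z_i],\qquad q_{-i}=\E[q\mid\tD_{(-i)}],\qquad
 b_i=\E\left[q\log\frac{q_i}{q_{-i}}\right].
\]
Then $\kappa\sum_ib_i\le\E[q\log q]$, where $\kappa=1-\max_i\eta(\mu_i,K)$.
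\end{lemma}

\begin{proof}
Put $q_0=\E[q\mid\tD]$ and $a_i=\E[q\log(q_0/q_{-i})]$. Given $Z_i$, the variable $\tZ_i$ is independent of $(D,\tD_{(-i)})$. Therefore
\begin{equation}\label{eq:qi}
 q_i=\E[q\mid\tD,Z_i],\qquad\E[q_i\mid\tD]=q_0.
\end{equation}

\emph{Step 1.} Condition on $\tD_{(-i)}$. Then $Z_i$ has law $\mu_i$, and $\tZ_i$ is drawn from $K(Z_i,\cdot)$. The ratio $q_i/q_{-i}$ is a function of $Z_i$ with mean one and bounded logarithm. By \eqref{eq:qi}, its conditional expectation given $\tZ_i$ is $q_0/q_{-i}$. Apply the definition of $\eta(\mu_i,K)$, multiply by $q_{-i}$, and take expectations. This gives
\[
 a_i=\E\left[q_0\log\frac{q_0}{q_{-i}}\right]
 \le(1-\kappa)\,\E\left[q_i\log\frac{q_i}{q_{-i}}\right]=(1-\kappa)b_i.
\]

\emph{Step 2.} Condition on all of $\tD$. The variables $Z_1,\dots,Z_n$ remain independent. By \eqref{eq:qi}, each ratio $q_i/q_0$ is a function of $Z_i$ with mean one. Thus $\E[\prod_i(q_i/q_0)]=1$, and \eqref{eq:gibbs} gives
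\[
 \sum_i(b_i-a_i)-\E[q\log q]
 =\E\left[q\log\left(\frac1q\prod_i\frac{q_i}{q_0}\right)\right]\le0.
\]
By Step 1, $b_i-a_i\ge\kappa b_i$, and the claim follows.
\end{proof}

The next proof differentiates a norm with a moving exponent, a device due to Gross~\cite{Gross}. The estimate is analogous to Cruzeiro's bound for densities along a flow~\cite{Cruzeiro}.

\begin{lemma}\label{lem:chi}
Let $\mu$ have density $p=e^{-V}$, with $V\in C^2(\R^d)$ and $\|\nabla^2V\|_{\mathrm{op}}\le\Lambda$. If $0<\Lambda t\le1/2$, then $\mu_t=\mu*N(0,tI_d)$ satisfies
\[
 \int\left(\frac{d\mu_t}{d\mu}\right)^2d\mu\le\exp\left(\tfrac32d\Lambda^2t^2\right).
\]
\end{lemma}

\begin{proof}
Let $g=\Delta p/p=\|\nabla V\|^2-\Delta V$ and $t'=t-\Lambda t^2/2\ge3t/4$. The map $x\mapsto x-t\nabla V(x)$ is a diffeomorphism of $\R^d$, so
\[
 1=\int e^{V(x)-V(x-t\nabla V(x))}\det\bigl(I-t\nabla^2V(x)\bigr)\,\mu(dx).
\]
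By Taylor's formula, the exponent is at least $t'\|\nabla V\|^2$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, the logarithm of the determinant is at least
\[
 -t\Delta V-d\Lambda^2t^2\ge-t'\Delta V-\tfrac32d\Lambda^2t^2.
\]
Hence $\int e^{t'g}d\mu\le\exp(\frac32d\Lambda^2t^2)$. Put $\vartheta=t/\log4\le t'$. By Jensen's inequality,
\[
 M:=\log\int e^{\vartheta g}d\mu\le\tfrac32d\Lambda^2t^2.
\]

As $g$ is bounded below, it follows that $\Delta p=gp$ is integrable. Let $Z^s=Z+\sqrt s\,\xi$, with $Z\sim\mu$ and $\xi\sim N(0,I_d)$ independent. The heat equation in $L^1$ gives, for bounded measurable $h$,
\[
 \frac d{ds}\E[h(Z^s)]=\frac12\E[g(Z)h(Z^s)].
\]
Fix $\phi>0$ with $\log\phi$ bounded. For $0\le s\le t$ define
\[
 \rho=2^{1-s/t},\qquad N(s)=\frac1\rho\log\E[\phi(Z^s)^\rho],\qquad
 u=\frac{\phi(Z^s)^\rho}{\E[\phi(Z^s)^\rho]}.
\]
Since $\rho'=-\rho/(2\vartheta)$, we have
\[
 N'(s)=\frac{\rho'}{\rho^2}\E[u\log u]+\frac1{2\rho}\E[g(Z)u]
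 =\frac1{2\vartheta\rho}\E\left[u\log\frac{e^{\vartheta g(Z)}}u\right]
 \le M\left(\frac1\rho\right)',
\]
where the last step is \eqref{eq:gibbs}. Integrating from $0$ to $t$ gives $\int\phi\,d\mu_t\le e^{M/2}\|\phi\|_{L^2(\mu)}$. By truncation this holds for all $\phi\ge0$, and duality in $L^2(\mu)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The inequality.} Suppose first that the $\psi_i$ are bounded, and abbreviate $\psi_i=\psi_i(\tD_{(-i)},Z_i)$. Put $S=\sum_i\E[\psi_i\mid D]$ and $q=e^{\kappa S}/\E[e^{\kappa S}]$. Since $q$ is a function of $D$,
\[
 \log\E[e^{\kappa S}]=\kappa\sum_i\E[q\psi_i]-\E[q\log q].
\]
In the notation of Lemma~\ref{lem:key}, \eqref{eq:gibbs} and \eqref{eq:norm} give
\[
 \E[q\psi_i]-b_i\le\log\E\left[q\,\frac{q_{-i}}{q_i}\,e^{\psi_i}\right]
 =\log\E[q_{-i}e^{\psi_i}]\le0.
\]
Lemma~\ref{lem:key} now yields \eqref{eq:main}.

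In general, apply this to $\max\{\min\{\psi_i,m\},-m\}-e^{-m}$, which is bounded and satisfies \eqref{eq:norm}. We obtain \eqref{eq:main} for $\min\{\psi_i,m\}$, with right-hand side $\exp(\kappa ne^{-m})$. Let $m\to\infty$ and use monotone convergence.

\emph{The converse.} Let $u$ be a nonconstant probability density with respect to $\mu$, with $|\log u|\le C$. Write $\tilde u(\tZ)=\E[u(Z)\mid\tZ]$, $h=\Ent(u(Z))>0$ and $\tilde h=\Ent(\tilde u(\tZ))$. We must show that $\tilde h\le(1-\kappa)h$. For $0<\gamma<h$ define
\[
 G=\Bigl\{w:\sum_{l=1}^{n-1}\log\tilde u(w_l)\ge(n-1)(\tilde h-\gamma)\Bigr\},
 \qquad\psi_i(w,z)=\mathbf 1_G(w)\log u(z).
\]
These functions are bounded and symmetric in $w$, and they satisfy \eqref{eq:norm}. The corresponding sum is
\[
 S=\sum_iK^{\otimes(n-1)}(D_{(-i)},G)\log u(Z_i).
\]
Markov's inequality gives $\P(\tD_{(-i)}\in G)\le e^{-(n-1)(\tilde h-\gamma)}$, and so
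\[
 \E[S]\ge-Cne^{-(n-1)(\tilde h-\gamma)}.
\]

If instead the observations have law $u\mu$, the law of large numbers shows that the probability of $\tD_{(-i)}\in G$ tends to one. Both $S/n$ and $n^{-1}\sum_i\log u(Z_i)$ then converge to $h$ in probability. For large $n$, the event
\[
 F=\Bigl\{S\ge n(h-\gamma),\ \sum_i\log u(Z_i)\le n(h+\gamma)\Bigr\}
\]
thus has probability at least $1/2$ under $(u\mu)^{\otimes n}$, and at least $\frac12e^{-n(h+\gamma)}$ under $\mu^{\otimes n}$.

The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Hence \eqref{eq:main} implies, for large $n$,
\[
 0\ge\E[e^{\kappa S}]-1
 \ge\tfrac14e^{n\kappa(h-\gamma)-n(h+\gamma)}-\kappa Cne^{-(n-1)(\tilde h-\gamma)}.
\]
Comparing exponential rates and letting $\gamma\to0$ gives $\kappa h-h\le-\tilde h$, as required.\qed

\subsection{Proofs of Theorem~\ref{thm:gauss} and Proposition~\ref{prop:erm}}

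\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $v=1/4$ in case (i) and $v=\sigma^2c^2$ in case (ii). For every real $a$, the function $a(R_i-f_i)-a^2v/2$ satisfies \eqref{eq:norm}, by Hoeffding's lemma or by the Herbst argument. By Lemma~\ref{lem:sdpi} we have $\kappa\ge k/n$, and by Jensen's inequality \eqref{eq:main} remains true when $\kappa$ is decreased. Taking $a=\lambda/k$ gives
\[
 \E\bigl[e^{\lambda(L_\tau-\hat L_\tau)}\bigr]\le e^{\lambda^2v/(2k)},\qquad\lambda\in\R.
\]
In case (i), conditionally on $D$, the estimate $\hat L^\circ_\tau$ is an average of $n$ independent variables in $[0,1]$, and its mean is $\hat L_\tau$. A conditional application of Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
 \E\bigl[e^{\lambda(L_\tau-\hat L^\circ_\tau)}\bigr]
 \le e^{\lambda^2/(8k)+\lambda^2/(8n)}\le e^{\lambda^2/(4k)}.
\end{equation}
All the tail bounds follow from Markov's inequality.
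\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Here $L_\tau=0$, and Theorem~\ref{thm:gauss}(ii) gives the upper bound. Fix $b>\eps$. Let $m_j$ be the mean of coordinate $j$ in $D$, and let $A_j=\{m_j\le-b\}$. Then $\P(A_j)=e^{-nb^2/2+o(n)}$.

Condition on $A_j$. Then $m_j\to-b$ in $L^2$, while the residuals $Z_{ij}-m_j$ and all other coordinates keep their laws. In a given fold, the noisy training mean of coordinate $j$ tends to $-b$ in probability. The other $d-1$ noisy training means have law $N(0,(1+\tau^2)/(n-1))$. By a union bound, they all exceed $-(b+\eps)/2$ with probability tending to one. So coordinate $j$ is selected in that fold with probability tending to one.

The selection is independent of the coordinates of $Z_i$ other than $j$. Therefore the conditional second moment of $f_i(\tD_{(-i)},Z_i)$ is at most $1+\E[Z_{ij}^2\mid A_j]$, which is bounded. By Cauchy--Schwarz, $\E[|\hat L_\tau-m_j|\mid A_j]\to0$, and so $\P(\hat L_\tau<-\eps\mid A_j)\to1$.

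The events $A_j$ are independent and $d\,\P(A_1)\to0$. Summing over the disjoint events on which exactly one of them occurs, we obtain
\[
 \P(\hat L_\tau<-\eps)\ge(1-o(1))\,d\,\P(A_1)
 =\exp\left(\frac{n\eps^2}{2(1+\tau^2)}-\frac{nb^2}2+o(n)\right).
\]
Now let $b\downarrow\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orig}}

By Lemma~\ref{lem:chi} and independence, the density of the law of $\tD$ with respect to the law of $D$ has second moment at most $e^{2J}$. The Cauchy--Schwarz inequality gives (i), and also
\begin{equation}\label{eq:transfer}
 \E[\phi(\tD)]\le e^J\,\E[\phi(D)^2]^{1/2}\qquad\text{for all }\phi\ge0.
\end{equation}

Observe that $L_\tau=\E[L_{\LOO}(\tD)\mid D]$. As all risks lie in $[0,1]$,
\[
 |L_\tau-r|\le\eps+\P\bigl(|L_{\LOO}(\tD)-r|>\eps\mid D\bigr).
\]
By Markov's inequality and \eqref{eq:transfer},
\[
 \P(|L_\tau-r|>2\eps)\le\eps^{-1}e^J\,\P\bigl(|L_{\LOO}-r|>\eps\bigr)^{1/2}.
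\]
Together with Theorem~\ref{thm:gauss}(i), this proves (ii).

For (iii), take $r=\E[L_{\LOO}]$ and note that $J=3/16$. By \eqref{eq:transfer},
\[
 \E|L_\tau-L_{\LOO}|\le\E|L_{\LOO}(\tD)-r|+\E|L_{\LOO}-r|
 \le(e^{3/16}+1)\sd(L_{\LOO}).
\]
Expanding \eqref{eq:mgf} at $\lambda=0$ gives
\[
 \E\bigl[(\hat L_\tau^\circ-L_\tau)^2\bigr]\le\frac1{2k}
 =\frac1{2n}+\sigma^2\Lambda\sqrt{\frac dn}.
\]
The triangle inequality yields \eqref{eq:rate}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

A scheme that moves the data far can be detected by an estimator, which then changes its risk. A scheme that moves the data only slightly is defeated by a smooth version of the parity rule. Throughout, the points of a training set in fold $i$ are indexed by $l\ne i$, and their coordinates by $j\le d$.

\paragraph{Step 1: Detecting the perturbation.}
Put $M=8(A+1)$. For $\theta=(\theta_1,\dots,\theta_n)$ define
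\[
 \phi_i(w)=\sum_{l\ne i}\sum_j\bigl(e^{-1/2}-\cos(w_{lj}-\theta_{lj})\bigr),
 \qquad G_i=\{w:\phi_i(w)>M\sqrt{nd}\}.
\]
Consider the estimator $f_i(w,z)=\mathbf 1_{G_i}(w)$. The variable $\phi_i(D_{(-i)})$ has mean zero and variance at most $nd$. Chebyshev's inequality gives $\E[L_{\LOO}]\le M^{-2}$, and hence $\sd(L_{\LOO})\le M^{-1}$. If for some $\theta$ we have $\frac1n\sum_i\P(W^i\in G_i)\ge\frac14$, then
\[
 \E|\hat L-L_{\LOO}|\ge\tfrac14-M^{-2}\ge A\sd(L_{\LOO})+\tfrac18,
\]
and the first assertion holds. We may therefore assume that
\begin{equation}\label{eq:hidden}
 \frac1n\sum_i\P(W^i\in G_i)<\frac14\qquad\text{for every }\theta.
\end{equation}

\paragraph{Step 2: The perturbation is small.}
Let $\theta\sim N(0,b^2I_{nd})$ and $D=\theta+\xi$, where $\xi$ is an independent standard Gaussian vector. Given $\xi$, the law of $D$ is $N(\xi,b^2I_{nd})$. We can thus choose $b$ so large that the law of $(D,\xi)$ is within $1/8$ in total variation of the product of its marginals. Put
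\[
 v^i=W^i-D_{(-i)},\qquad\Delta_i=\sum_{l\ne i}\sum_j(1-\cos v^i_{lj}).
\]
Note that $v^i$ is a randomized function of $D$, and that $W^i_l-\theta_l=\xi_l+v^i_l$. Under the product law, given $v^i$, the variable $\phi_i(W^i)$ has mean $e^{-1/2}\Delta_i$ and variance at most $nd$. If $\Delta_i>4M\sqrt{nd}$, this mean exceeds $2M\sqrt{nd}$. Using Chebyshev's inequality and returning to the true law, we get
\[
 \P\bigl(\Delta_i>4M\sqrt{nd},\ W^i\notin G_i\bigr)\le M^{-2}+\tfrac18\le\tfrac14.
\]
Together with \eqref{eq:hidden}, this gives
\begin{equation}\label{eq:small}
 \frac1n\sum_i\P\bigl(\Delta_i\le4M\sqrt{nd}\bigr)\ge\frac12.
\end{equation}

\paragraph{Step 3: An oscillating estimator.}
Independently of everything else, choose a uniform coordinate $j$ and uniform signs $e_1,\dots,e_n$. For $0<\omega\le1/2$ define
\[
 s_l(z)=e_l\sin(z_j-\theta_{lj}),\qquad
 h_i(w,z)=s_i(z)\exp\Bigl(\mathrm i\omega\sum_{l\ne i}s_l(w_l)\Bigr),
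\]
where $\mathrm i$ is the imaginary unit. For fixed $(\theta,j,e)$, both $(1+\operatorname{Re}h_i)/2$ and $(1+\operatorname{Im}h_i)/2$ are losses in $[0,1]$ with risk identically $1/2$. Their errors $\hat L-1/2$ are the real and imaginary parts of $H/2$, where
\[
 H=\frac1n\sum_i\E[h_i(W^i,Z_i)\mid D,\theta,j,e].
\]

Multiply $H$ by $\exp(-\mathrm i\omega\sum_ls_l(Z_l))$, which has modulus one, and take expectations. Given $(\theta,j,e)$, the point $Z_i$ is independent of $(D_{(-i)},W^i)$. It contributes the factor $-\mathrm i\beta$, where, for $\zeta\sim N(0,1)$,
\[
 \beta=\E[\sin\zeta\,\sin(\omega\sin\zeta)]\ge\frac{2\omega}\pi\E[\sin^2\zeta]\ge\frac\omega4.
\]
Averaging the remaining factor over the signs gives
\begin{equation}\label{eq:osc}
 \E|H|\ge\frac\omega{4n}\sum_i\E\Bigl[\prod_{l\ne i}\cos(\omega\delta^i_l)\Bigr],
 \qquad\delta^i_l=\sin(\xi_{lj}+v^i_{lj})-\sin\xi_{lj}.
\end{equation}
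Since $|\omega\delta^i_l|\le1$, all the cosines are nonnegative. Also $(\delta^i_l)^2\le2(1-\cos v^i_{lj})$, so the product is at least $1-\omega^2\sum_{l\ne i}(1-\cos v^i_{lj})$. Its average over $j$ is therefore at least $\max\{0,1-\omega^2\Delta_i/d\}$.

Choose $\omega^2=\min\{1/4,\sqrt{d/n}/(8M)\}$. Then \eqref{eq:small} and \eqref{eq:osc} give $\E|H|\ge\omega/16$. Hence there is a fixed $(\theta,j,e)$ for which one of the two estimators has $\E|\hat L-1/2|\ge\omega/64$. As $\sd(L_{\LOO})=0$, the first assertion follows.

\paragraph{Step 4: Gaussian noise.}
Step 3 up to the choice of $\omega$ also applies with $d=1$, $\theta=0$ and the channel $K_\tau$. In that case $\E[1-\cos v^i_{l1}]\le\tau^2/2$. With $\omega^2=\min\{1/4,1/(n\tau^2)\}$, inequality \eqref{eq:osc} gives $\E|H|\ge\omega/8$. For some choice of signs, one of the two estimators has expected error at least $\omega/32$. This is the second assertion.\qed

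\subsection{Proof of Theorem~\ref{thm:field}}

We use the Gaussian H\"older inequality of~\cite[Theorem~1]{CDP}. It states that if $(X_1,\dots,X_n)$ is Gaussian with block covariance $\Gamma\preceq p\,\mathrm{diag}(\Gamma_{11},\dots,\Gamma_{nn})$, then
\begin{equation}\label{eq:holder}
 \E\Bigl[\prod_iu_i(X_i)^{1/p}\Bigr]\le\prod_i\E[u_i(X_i)]^{1/p}\qquad\text{for all }u_i\ge0.
\end{equation}

We revisit the proof of Lemma~\ref{lem:key}. Identity \eqref{eq:qi} did not use independence of the observations. In Step 1, the law $\mu_i$ is replaced by $\mu_i^w$, which is Gaussian with covariance at most $\sigma^2I_d$. Lemma~\ref{lem:sdpi} gives $b_i-a_i\ge b_i\tau^2/(\sigma^2+\tau^2)$.

For Step 2, let $\Sigma$ be the covariance of $D$. Given $\tD$, the vector $D$ is Gaussian with covariance $\Gamma=(\Sigma^{-1}+\tau^{-2}I)^{-1}\preceq\tau^2I$. By assumption, $(\Sigma^{-1})_{ii}\preceq s^{-2}I_d$, and so
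\[
 \Gamma_{ii}\succeq\bigl((\Gamma^{-1})_{ii}\bigr)^{-1}\succeq(s^{-2}+\tau^{-2})^{-1}I_d.
\]
Thus \eqref{eq:holder} applies conditionally on $\tD$, with $p=1+\tau^2/s^2$ and $u_i=q_i/q_0$. It gives $\E[\prod_i(q_i/q_0)^{1/p}]\le1$, and \eqref{eq:gibbs} yields $p^{-1}\sum_i(b_i-a_i)\le\E[q\log q]$.

Lemma~\ref{lem:key} therefore holds with $\kappa=k/n$. The derivations of \eqref{eq:main} and of Theorem~\ref{thm:gauss} now apply unchanged, with $\mu_i^w$ in place of $\mu_i$.\qed

\section{Conclusions}\label{sec:conclusion}

For log-Sobolev data, Gaussian noise in the training points can take the place of every stability assumption in the analysis of LOO. The log-Sobolev constant determines how many validation points a given amount of noise is worth. For smooth densities, enough noise can be added without changing the law of the data appreciably. The risk of any estimator can then be estimated, as long as that risk concentrates.

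The results have limits. Theorems~\ref{thm:gauss}, \ref{thm:main} and~\ref{thm:field} concern the risk averaged over the folds and the noise. Theorem~\ref{thm:orig} returns to the unperturbed estimator, but requires smoothness and $d=o(n)$, and it includes the fluctuation of the risk. When an estimator is known to be stable, ordinary LOO can be more accurate than \eqref{eq:rate}. The first lower bound in Theorem~\ref{thm:lower} uses unequal means, and covers averages of validation losses under schemes chosen independently of the estimator. It does not exclude faster rates for i.i.d.\ data whose law can be learned, or for procedures that adapt to the fitted models. We leave the optimal rate over all procedures open.

Theorem~\ref{thm:main} also reduces the analysis of any augmentation applied separately to each observation to that of a single number, its contraction coefficient. It would be useful to bound this coefficient for random masking and cropping under realistic models of the data.

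\end{document}
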